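# Optimal Sparsification of Polyhedral Classifiers under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a classifier can be compressed when its positive region is a union of arbitrarily many half-spaces and its input is Gaussian. Suppose that each half-space carries at least a $1/\kappa$ fraction of the probability of the union. We show that $\exp(\Theta((\log\kappa)^2/\varepsilon^2))$ half-spaces are sufficient, and in the worst case necessary, to attain error $\varepsilon$ relative to the probability of the positive class. The bound depends neither on the dimension nor on how rare that class is. As a special case, the number of half-spaces needed to approximate convex sets of geometric width $r$ is $\exp(\Theta(r^4/\varepsilon^2))$. This determines the optimal size in the sparsification theorem of De, Nadimpalli, O'Donnell and Servedio, for which the best lower bounds were $\exp(\Omega(r^2))$ and $\exp(\Omega(1/\varepsilon))$. We also obtain a proper learner that uses only positive examples and whose sample size is independent of their rarity.

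## 1 Introduction

Many classifiers raise a flag as soon as one of a large number of linear tests fires. They include threshold networks with an OR output gate, thresholded maxout units, and anomaly detectors with a convex acceptance region. The number of tests governs the cost of storing and evaluating such a model, and the standard bounds on the data needed to learn it. It is therefore useful to know when most of the tests can be removed.

Recent work gives a general condition for this under Gaussian inputs. A convex set has *geometric width* at most $r$ if it is an intersection of half-spaces that contain the origin and whose boundaries are within distance $r$ of it. De, Nadimpalli, O'Donnell and Servedio [5] proved that such a set is $\varepsilon$-close to an intersection of a number of half-spaces depending only on $r$ and $\varepsilon$. They derived learning and testing algorithms from this fact and asked how close their bounds are to optimal. After an improvement by Nadimpalli [12], the answer for fixed $\varepsilon$ was known to lie between $\exp(\Omega(r^2))$ and $\exp(O(r^4))$. The Boolean analogue of the problem [11] suggests the smaller value.

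We show that the larger value is correct, and we also determine the dependence on $\varepsilon$. We do so in a setting that allows the flagged class to be rare. If that class has probability $p$, an additive error $\varepsilon>p$ is attained by never flagging, so the meaningful target is $\varepsilon p$. Inserting this target into the additive theorems gives sizes at least exponential in $1/p$. Our bound does not involve $p$.

More specifically, the upper bound selects a separated set of normal vectors and slides every other normal onto a selected one. During the motion, each offset is corrected so that its facet gains as much probability as it loses. This conserves $p$, which keeps the accumulated error proportional to $p$. A tail version of Sudakov's inequality then bounds the number of selected normals. The lower bound perturbs the maximum of independent coordinates by a small convex function of many further variables. The maximum is concentrated enough to make the perturbation visible, and we choose a perturbation that few half-spaces cannot imitate.

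Section 2 reviews earlier work and Section 3 describes the setting. Section 4 presents the sparsification procedure and our results. Section 5 constructs the hard instances, and Section 6 gives all proofs.

## 2 Related Work

For width $r$ and error $\varepsilon$, [5] proves the upper bound $2^{\exp(\tilde O(1/\varepsilon^2)r^4)}$, and the lower bound $2^{\Omega(1/\varepsilon)}$ at constant width. Nadimpalli [12] removes one exponential from the upper bound and uses the cube to prove the lower bound $\exp(\Omega(r^2))$. Both papers approximate the supremum of a Gaussian process and then pass to sets. The combination of interpolation, Sudakov's inequality and the Brascamp–Lieb inequality in our upper bound comes from [12]. We run the interpolation on the set itself, so that its measure is conserved. Our estimate of the moving boundary is a variant of the surface area and anti-concentration bounds in [13, 3, 4].

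A related line of work measures complexity in terms of the dimension $n$. It was initiated in [6], which proves lower bounds of order $\exp(\Omega(\sqrt n))$; see also [7]. Bounds of that order would give only $\exp(\Omega(r^2/\varepsilon))$ in our construction, so we prove the stronger estimate we need in Proposition 1.

Over the Boolean cube, a DNF of width $k$ can be approximated to any fixed accuracy with $2^{O(k)}$ terms [11]. This is polynomial in the reciprocal of the probability of a term. Our results show that the corresponding Gaussian statement is false.

Lastly, convex sets can be learned improperly through their Gaussian surface area [8]. Learning from positive Gaussian examples is studied in [9], with guarantees that depend on the mass of the target. Our learner is a minimum-volume estimator in the sense of [15].

## 3 Problem Setting

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Other nondegenerate Gaussian inputs reduce to this case by an affine map. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The letters $c,C$ denote positive absolute constants whose values may change.

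**Definition 1.** Let $\kappa\ge2$. A set $U\subset\mathbb R^n$ is *$\kappa$-balanced* if it is the union of a nonempty, possibly infinite, family of open half-spaces, each of Gaussian measure at least $\gamma(U)/\kappa$.

We seek a union $V$ of as few half-spaces as possible such that $\gamma(U\triangle V)\le\varepsilon\gamma(U)$.

**Example 1 (Threshold networks).** Consider a hidden layer of threshold units followed by an OR gate. Its positive region is $\kappa$-balanced if, given that the network fires, each unit fires with probability at least $1/\kappa$.

**Example 2 (Bounded geometric width).** Let $K=\bigcap_{t\in T}\{x:\langle t,x\rangle\le b_t\}$, where the $t$ are unit vectors and $0\le b_t\le r$. Then $K^c$ is $\kappa$-balanced for $\kappa=1/\bar\Phi(r)$. We let $N(r,\varepsilon)$ be the least $N$ such that every such $K$, in every dimension, satisfies $\gamma(K\triangle L)\le\varepsilon$ for some intersection $L$ of at most $N$ half-spaces.

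## 4 Sparsification via Sequential Selection and Offset Correction

Let $U=\bigcup_{t\in T}\{x:\langle t,x\rangle>b_t\}$ for a finite set $T$ of unit vectors. It is not enough to replace each $t$ by a nearby vector $\pi(t)$. The relevant index $t$ depends on $x$, so $\langle\pi(t)-t,x\rangle$ can have a large bias on the corresponding facet. Its fluctuation on that facet is small, however, because the facet is convex. We therefore move the normals gradually and keep subtracting the bias.

Fix a large smoothing parameter $\beta$. For $\theta\in[0,1]$ put
$$
t_\theta=(1-\theta)t+\theta\pi(t),\qquad Z_\theta(x)=\sum_{t\in T}e^{\beta(\langle t_\theta,x\rangle-b_t(\theta))},\qquad \Psi_\theta=e^{-Z_\theta}.
$$
Up to normalization, $Z_\theta$ is the likelihood ratio of a mixture of Gaussian mean shifts with one component per half-space, as in importance sampling [14]. The function $\Psi_0$ approximates the indicator of $U^c$.

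Given a closed convex set $\Omega$, usually $\mathbb R^n$, let $\mu_{t,\theta}$ be the probability measure proportional to $1_\Omega e^{\beta\langle t_\theta,x\rangle}\Psi_\theta\,d\gamma$. It plays the role of the facet with normal $t_\theta$. Writing $\bar x_{t,\theta}$ for its mean, we move the offsets by
$$
b_t'(\theta)=\langle\pi(t)-t,\ \bar x_{t,\theta}\rangle,\qquad b_t(0)=b_t. \tag{1}
$$

**Algorithm 1: Sparsification at resolution $\delta$.**

1. Start with $S=\emptyset$. While some $t\in T$ is at distance more than $\delta$ from every point of $S$, add it to $S$.
2. Let $\pi(t)$ be a nearest point of $S$ to $t$, and solve (1) on $[0,1]$.
3. For $s\in S$, define $c_s$ by $e^{-\beta c_s}=\sum_{t:\pi(t)=s}e^{-\beta b_t(1)}$.
4. Output $\bigcup_{s\in S}\{x:\langle s,x\rangle>c_s\}$.

One application of this procedure suffices when $\gamma(U)\le1/2$, and two suffice in general.

**Theorem 1.** *Let $\kappa\ge2$ and $0<\varepsilon<1$. For every $\kappa$-balanced $U\subset\mathbb R^n$ there is a union $V$ of at most $\exp(C(\log\kappa)^2/\varepsilon^2)$ half-spaces such that*
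$$\gamma(U\triangle V)\le\varepsilon\gamma(U).$$
*Each half-space of $V$ is a translate of one of those defining $U$.*

In Example 1, this means that it suffices to delete units and adjust the remaining biases. The next theorem shows that choosing entirely new weights cannot improve the order of the exponent, at any level of rarity.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\kappa\ge2$, $0<\varepsilon\le\varepsilon_0$ and $0<p\le1/2$. In some dimension there is a union $U$ of open half-spaces, each of measure at least $p/\kappa$, such that:*

- *$cp\le\gamma(U)\le p$, so that $U$ is $\kappa$-balanced;*
- *every union $V$ of half-spaces with $\gamma(U\triangle V)\le\varepsilon p$ uses at least $\exp(c(\log\kappa)^2/\varepsilon^2)$ half-spaces.*

Together the two theorems settle the bounded-width problem in both parameters.

**Corollary 1.** *For all $r\ge1$ and $0<\varepsilon\le\varepsilon_0/2$,*
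$$\exp(cr^4/\varepsilon^2)\le N(r,\varepsilon)\le\exp(Cr^4/\varepsilon^2).$$

The relative guarantee also permits learning from examples of the rare class alone.

**Corollary 2.** *Let $U\subset\mathbb R^n$ be an unknown $\kappa$-balanced set. Given $\kappa$, $\varepsilon$ and $n\exp(C(\log\kappa)^2/\varepsilon^2)$ independent samples from $\gamma(\cdot\mid U)$, a learner can output a union $\hat V$ of $\exp(C(\log\kappa)^2/\varepsilon^2)$ half-spaces such that $\gamma(U\triangle\hat V)\le\varepsilon\gamma(U)$ with probability at least $0.99$. For $\varepsilon\le\varepsilon_0$, this number of half-spaces is optimal up to the constant $C$, even with unlimited data.*

These results concern hypothesis size and sample size. We make no claim about the running time of Algorithm 1 or of the learner.

## 5 Construction of the Hard Instances

### 5.1 A cubic perturbation of the ball

We need a convex function whose curvature changes with the input in a way that no small fixed set of directions can detect.

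**Lemma 1.** *For every $m\ge2$ there is a linear map $z\mapsto A(z)$ from $\mathbb R^m$ to the symmetric $m\times m$ matrices with zero diagonal such that $E\|A(z)\|_F^2=m-1$ for standard Gaussian $z$, and*
$$
|y^TA(z)y'|\le\frac{12}{\sqrt m}|z||y||y'|\quad\text{for all }z,y,y'\in\mathbb R^m. \tag{2}
$$

For $x=(z,y)\in\mathbb R^{2m}$, define
$$
Q(x)=\frac{|x|^2-2m+\frac1{50}y^TA(z)y}{\sqrt m}.
$$
Let $\mathcal B=\{x:|x|\le2\sqrt m\}$, and extend $Q$ from this ball by its tangent planes:
$$
F(x)=\sup_{\tilde x\in\mathcal B}\big\{Q(\tilde x)+\langle\nabla Q(\tilde x),x-\tilde x\rangle\big\}. \tag{3}
$$

**Proposition 1.** *Let $\omega=10^{-4}$. There are absolute constants $c_0,\eta>0$ such that the following hold for all sufficiently large $m$.*

*(a) $F$ is $7$-Lipschitz and equals $Q$ on $\mathcal B$. Every affine function in (3) is at least $-30\sqrt m$ at the origin.*

*(b) $\gamma(F\in I)\ge c_0$ for every interval $I\subset[-2,2]$ of length $\omega$.*

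*(c) If $v\in[0,1]$ and $\mathcal P$ is defined by at most $\exp(10^{-11}m)$ linear inequalities, then $\gamma(\mathcal P\triangle\{F\le v\})>\eta$.*

### 5.2 Attaching a maximum of coordinates

The instance for Theorem 2 is
$$
U=\Big\{(u,x)\in\mathbb R^D\times\mathbb R^{2m}:\ \max_{i\le D}u_i+\alpha F(x)>a\Big\}, \tag{4}
$$
where $\bar\Phi(a)=p/\sqrt\kappa$ and $D=\lfloor\frac34\sqrt\kappa\rfloor$.

The density of $\max_i u_i$ near $a$ is of order $p(1+a)$. Hence $\alpha$ of order $\varepsilon/(1+a)$ already makes $F$ visible at error $\varepsilon p$. The perturbation raises the offsets by $O(\alpha\sqrt m)$, and balance allows an increase of order $(\log\kappa)/(1+a)$. We can thus take $m$ of order $(\log\kappa)^2/\varepsilon^2$.

## 6 Proof of Theorems

We write $\ell=\log\kappa$ and use the following standard facts; see [10, 16] for (F1)–(F3).

- **(F1) Concentration.** Let $f$ be $1$-Lipschitz with median $M$ under $\gamma$. Then $\gamma(f>M+u)\le\bar\Phi(u)$ for $u\ge0$, $|Ef-M|\le1$, and $Ee^{u(f-Ef)}\le e^{u^2/2}$ for all real $u$.
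- **(F2) Comparison.** Let $X,Y$ be centered Gaussian vectors with $E(Y_i-Y_j)^2\le E(X_i-X_j)^2$ for all $i,j$. Then $E\max Y_i\le E\max X_i$ (Sudakov–Fernique). If also $EY_i^2=EX_i^2$ for all $i$, then $P(\max Y_i>u)\le P(\max X_i>u)$ for all $u$ (Slepian).
- **(F3) Sudakov's inequality.** If $S\subset T$ is $\delta$-separated, then $\delta\sqrt{\log|S|}\le CE\max_{t\in T}\langle t,x\rangle$.
- **(F4) Brascamp–Lieb [2].** If $\mu$ has a log-concave density with respect to $\gamma$, then $\mathrm{Var}_\mu\langle v,x\rangle\le|v|^2$.
- **(F5) Hazard rate.** The function $\lambda=\phi/\bar\Phi=-(\log\bar\Phi)'$ is increasing. It satisfies $\lambda(u)\ge(1+u)/2$ for all $u$, and $\lambda(u)\le1+u$ for $u\ge0$. Also $\frac12e^{-u-u^2/2}\le\bar\Phi(u)\le\frac12e^{-u^2/2}$ for $u\ge0$.

### 6.1 The upper bound

For a finite set $T$ of unit vectors and $0<q\le1$, put
$$
h(x)=\max_{t\in T}\langle t,x\rangle,\qquad w=Eh,\qquad \Gamma(q)=q\big(w+2+\sqrt{2\log(1/q)}\big).
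$$
Note that $\Gamma(q)\le(w+4)\sqrt q$. We first bound the error of Algorithm 1.

**Lemma 2.** *Let $K=\bigcap_{t\in T}\{\langle t,x\rangle\le b_t\}$, and let $\Omega$ be closed and convex with $\gamma(K\cap\Omega)>0$. Let $0<\delta\le1$, and let $L$ be the complement of the output of Algorithm 1. For sufficiently large $\beta$:*

*(a) if $\Omega=\mathbb R^n$, then $\gamma(K\triangle L)\le3\delta\,\Gamma(\gamma(K^c))$;*

*(b) in general, $\gamma(\Omega\cap(K\triangle L))\le3\delta\,\Gamma(\gamma(\Omega^+))$, where $\Omega^+=\{x:\mathrm{dist}(x,\Omega)\le1\}$.*

*Proof.* Write $e_t=e^{\beta(\langle t_\theta,x\rangle-b_t(\theta))}$ and $Z=Z_\theta=\sum_te_t$. By dominated convergence, the right side of (1) is smooth in $(\theta,b)$, so a local solution exists. Along it,
$$
\partial_\theta\Psi_\theta=-\beta\sum_te_t\Psi_\theta\,\langle\pi(t)-t,\ x-\bar x_{t,\theta}\rangle. \tag{5}
$$
Each summand has integral zero over $\Omega$. Thus $E[1_\Omega\Psi_\theta]$ is constant. By Cauchy–Schwarz and $\Psi_\theta\le1$,
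$$
E[1_\Omega e^{\beta\langle t_\theta,x\rangle}\Psi_\theta]\ge e^{-\beta^2/2}\big(E[1_\Omega\Psi_0]\big)^2>0.
$$
The means $\bar x_{t,\theta}$ therefore stay bounded, and the solution extends to $[0,1]$.

Since $Z$ is convex, (F4) applies to each $\mu_{t,\theta}$. Together with (5), it gives
$$
E[1_\Omega|\partial_\theta\Psi_\theta|]\le\delta\beta E[1_\Omega Ze^{-Z}]. \tag{6}
$$

To bound the right side, consider the vector field $J=(1+Z)^{-1}\sum_te_tt_\theta$. We have $\frac34\le|t_\theta|^2\le1$ and $|\sum_te_tt_\theta|^2\le Z\sum_te_t|t_\theta|^2$. Using also $(1+Z)^2e^{-Z}\le4/e$, we get
$$
\operatorname{div}J=\beta\left(\frac{\sum_te_t|t_\theta|^2}{1+Z}-\frac{|\sum_te_tt_\theta|^2}{(1+Z)^2}\right)\ge\frac{3\beta Z}{4(1+Z)^2}\ge\frac\beta2Ze^{-Z}.
$$
Moreover, $t_\theta\in\mathrm{conv}(T)$ and $Z/(1+Z)\le1-\Psi_\theta$. Hence $|J|\le1-\Psi_\theta$ and $\langle x,J\rangle\le h_+(1-\Psi_\theta)$, where $h_+=\max(h,0)$. With $\chi=(1-\mathrm{dist}(\cdot,\Omega))_+$, Gaussian integration by parts yields
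$$
\frac\beta2E[1_\Omega Ze^{-Z}]\le E[\chi\operatorname{div}J]=E[\chi\langle x,J\rangle-\langle\nabla\chi,J\rangle]\le E[(h_++1)1_{\Omega^+}(1-\Psi_\theta)]. \tag{7}
$$

Let $0\le\psi\le1$ have mean $q>0$. Jensen's inequality and (F1) give, for $u>0$,
$$
\exp\big(uE[\psi(h_+-Eh_+)]/q\big)\le e^{u^2/2}/q.
$$
Optimizing over $u$ and using $Eh_+\le w+1$ shows that $E[\psi(h_++1)]\le\Gamma(q)$.

For (a), take $\psi=1-\Psi_\theta$, whose mean $q=1-E\Psi_0$ does not depend on $\theta$. For (b), take $\psi=1_{\Omega^+}$. In both cases, integrating (6) and using (7) gives
$$
E[1_\Omega|\Psi_1-\Psi_0|]\le2\delta\,\Gamma(q).
$$

Finally let $\beta\to\infty$. Then $\Psi_0\to1_K$ in $L^1(\gamma)$, so in case (a) we have $q\to\gamma(K^c)$. The slabs $|\langle s,x\rangle-c_s|\le\beta^{-1/2}$, $s\in S$, have total measure at most $|S|\beta^{-1/2}$. Outside them, $|\Psi_1-1_L|\le|S|e^{-\sqrt\beta}$. Hence $E|\Psi_1-1_L|\to0$ uniformly in the offsets $c_s$, and both claims follow. ∎

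Next we bound the number of selected normals. The factor $(1+r)^2$ in the following denominator is what removes the dependence on rarity.

**Lemma 3.** *Let $U$ be $\kappa$-balanced with finite normal set $T$, and suppose $p=\gamma(U)\le1/2$. Define $r>0$ by $\bar\Phi(r)=p/\kappa$. If $0<\delta\le1/(1+r)$ and $S\subset T$ is $\delta$-separated, then*
$$\log|S|\le2+\frac{162\,\ell^2}{\delta^2(1+r)^2}.$$

*Proof.* Assume $|S|\ge2$. Let $g_0$ and $(g_s)_{s\in S}$ be independent standard normals, and choose $M\ge0$ with $P(\max_sg_s\ge M)=3/4$. Then $\bar\Phi(M)\le(\log4)/|S|$, so (F5) gives $\log|S|\le2+M^2$.

Put $\rho=\sqrt{1-\delta^2/2}$ and $Y_s=\rho g_0+\delta g_s/\sqrt2$. Every offset of $U$ is at most $r$, so $\{h>r\}\subset U$. By Slepian's inequality,
$$
p\ge P(\max_sY_s>r)\ge\tfrac34\bar\Phi(y),\qquad\text{where } y=\frac{r-\delta M/\sqrt2}{\rho}.
$$
In particular $\bar\Phi(y)\le2/3$, so $y\ge-1$. If $y<r$, then (F5) gives
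$$
\frac{(r-y)(1+r)}4\le\int_y^r\lambda=\log\frac{\bar\Phi(y)}{\bar\Phi(r)}\le\log\frac{4\kappa}3\le2\ell.
$$
Thus $r-y\le8\ell/(1+r)$ in every case. It follows that
$$
\frac{\delta M}{\sqrt2}=(1-\rho)r+\rho(r-y)\le\frac{\delta^2r}2+\frac{8\ell}{1+r}\le\frac{9\ell}{1+r},
$$
which proves the lemma. ∎

**Proof of Theorem 1.** It suffices to obtain error $C\varepsilon\gamma(U)$, since we can then rescale $\varepsilon$. The open set $U$ is the union of a countable subfamily. Some finite subfamily therefore covers all but an $\varepsilon$ fraction of its measure, and its union is still $\kappa$-balanced. So we may assume that $T$ is finite. Let $K=U^c$ and $p=\gamma(U)$.

*Case 1: $p\le1/2$.* Take $r$ as in Lemma 3. Since $\gamma(h>r)\le1/2$, we have $w\le r+1$. Since $p\ge\bar\Phi(r)$, we have $\sqrt{2\log(1/p)}\le r+2$. Hence $\Gamma(p)\le5p(1+r)$. Choose $\delta=\varepsilon/(1+r)$. Lemma 2(a) bounds the error by $15\varepsilon p$, and Lemma 3 gives $\log|S|\le2+162\ell^2/\varepsilon^2$.

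In the remaining cases $p>1/2$, so additive error $C\varepsilon$ suffices. By (F5), all offsets are now at most $r:=\sqrt{2\ell}\ge1$. If $\gamma(K)\le400\varepsilon$, one translated half-space of measure $1-\varepsilon$ is enough. Assume therefore that $\gamma(K)>400\varepsilon$.

*Case 2: $p>1/2$ and $w\le8r$.* Choose $\delta=\varepsilon/(w+4)$. Lemma 2(a) bounds the error by $3\varepsilon$. By (F3), $\log|S|\le Cw^2(w+4)^2/\varepsilon^2\le C\ell^2/\varepsilon^2$.

*Case 3: $p>1/2$ and $w>8r$.* Here $K\subset\{h\le w/8\}$, and (F1) gives
$$\varepsilon\le\gamma(K)\le\gamma(h\le w/2)\le e^{-w^2/8}.$$
We first enclose most of $K$ in a simple polyhedron whose neighborhood has small measure.

In $\mathbb R^{n+1}$, the polyhedron $\{(x,v):h(x)\le wv\}$ has unit normals $(t,-w)/\sqrt{1+w^2}$. The expected maximum of the corresponding linear forms is at most $1$. Apply Lemma 2(a) to this polyhedron with $\delta=\varepsilon$. We obtain a function $G(x)=\max_{s\in S_0}(\langle s,x\rangle-c_s)$, with $S_0\subset T$ and $\log|S_0|\le C/\varepsilon^2$ by (F3), such that
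$$
\int\gamma\big(\{h\le wv\}\triangle\{G\le wv\}\big)\phi(v)\,dv\le15\varepsilon.
$$
There are thus $v_1\in[\frac18,\frac14]$ and $v_2\in[\frac38,\frac12]$ at which the symmetric difference has measure at most $350\varepsilon$.

Set $\Omega=\{G\le wv_1\}$. Then $\gamma(K\setminus\Omega)\le350\varepsilon$, and so $\gamma(K\cap\Omega)>0$. Since $G$ is $1$-Lipschitz and $w>8$, we have $\Omega^+\subset\{G\le wv_2\}$. Hence
$$\gamma(\Omega^+)\le e^{-w^2/8}+350\varepsilon\le351e^{-w^2/8}.$$
Now apply Lemma 2(b) to $K$ and $\Omega$ with $\delta=\varepsilon w\le1$. By (F3), $\log|S|\le C/\varepsilon^2$, and
$$
\gamma\big(K\triangle(L\cap\Omega)\big)\le350\varepsilon+57\varepsilon w(w+4)e^{-w^2/16}\le C\varepsilon.
$$
The complement of $L\cap\Omega$ is the required union. ∎

### 6.2 The lower bound

**Proof of Lemma 1.** Let $A(z)=\sum_{i=1}^mz_iA_i$, where each $A_i$ is symmetric with zero diagonal and all entries above the diagonals are independent and uniform on $\{\pm1/m\}$. For every outcome, $E_z\|A(z)\|_F^2=\sum_i\|A_i\|_F^2=m-1$.

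For fixed unit vectors $z,y,y'$, the quantity $m\,y^TA(z)y'$ is a sum of independent signs whose squared coefficients total at most $2$. By Hoeffding's inequality, it exceeds $6\sqrt m$ in absolute value with probability at most $2e^{-9m}$. Take a $\frac16$-net of the unit sphere with at most $13^m$ points. Since $2\cdot13^{3m}e^{-9m}<1$, some outcome satisfies the bound on all triples from the net. The norm of a trilinear form is at most twice its maximum over these triples, which gives (2). ∎

**Proof of Proposition 1.** Write $k(x)=y^TA(z)y$. All limits below are as $m\to\infty$.

*(a)* Let $x\in\mathcal B$ and let $(\dot z,\dot y)$ be a unit vector. By (2), the first and second derivatives of $k$ in this direction satisfy
$$
|y^TA(\dot z)y+2\dot y^TA(z)y|\le144\sqrt m,\qquad |2\dot y^TA(z)\dot y+4\dot y^TA(\dot z)y|\le96.
$$
Since $96/50<2$, the function $Q$ is convex on $\mathcal B$, so $F=Q$ there. Also $|\nabla Q|\le4+144/50<7$ on $\mathcal B$. At the origin, each tangent plane is at least $Q(0)-2\cdot7\cdot2\sqrt m=-30\sqrt m$.

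*(b)* Put
$$R=\frac{|x|^2-2m}{\sqrt m},\qquad W=\frac{(2m)^{3/2}k(x/|x|)}{50\sqrt m}.$$
These variables are independent, and $Q=R+W(|x|^2/2m)^{3/2}$. We have $Ek^2=2(m-1)$ and $E(|x|^2/2m)^3\ge1$, so $EW^2\le2/2500$. It follows that $F-R-W\to0$ in probability and that $P(|W|\le1)\ge1/2$.

The distribution function of $R$ converges uniformly to that of $N(0,4)$. Conditioning on $W$, we see that $R+W$ lies in the middle third of $I$ with probability bounded below, uniformly in $I$. This proves (b).

*(c)* Let $K=\{F\le v\}$ and $\mathcal E=\mathcal P\triangle K$. Let $a_1,\dots,a_N\in\mathbb R^m$ be the $y$-components of the normals of $\mathcal P$. We compare two random perturbations that $K$ distinguishes and $\mathcal P$ does not.

*Step 1: the perturbations.* Put $\Sigma(z)=I+A(z)/24$ if $|z|\le2\sqrt m$, and $\Sigma(z)=I$ otherwise. By (2), $0\preceq\Sigma(z)\preceq2I$. Let $\tau=m^{-1/4}$, let $g\sim N(0,I_m)$ be independent of $x\sim\gamma$, and define
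$$
x'=(z,\ y+\tau g),\qquad x''=\big(z,\ y+(1-\omega)\tau\Sigma(z)^{1/2}g\big).
$$
Given $z$, the second block of either point is a centered Gaussian whose covariance has eigenvalues in $[1,1+2/\sqrt m]$. The likelihood ratio of $N(0,1+u)$ to $N(0,1)$ has second moment $(1-u^2)^{-1/2}$ under $N(0,1)$. Since $(1-4/m)^{-m/2}\le9$ for large $m$, Cauchy–Schwarz gives
$$
P(x'\in\mathcal E),\ P(x''\in\mathcal E)\le3\sqrt{\gamma(\mathcal E)}. \tag{8}
$$

*Step 2: good points.* Let $\mathcal G$ be the set of $x=(z,y)$ satisfying:

- (i) $|x|\le\frac32\sqrt m$ and $\|A(z)\|_F^2\ge m/2$;
- (ii) $|d^TA(z)d|\le2\omega|d|^2$ for all $i,j$ and all $d\in\mathrm{span}(a_i,a_j)$;
- (iii) $1+\omega/2\le v-F(x)\le1+3\omega/2$.

By (2), $\|A(z)\|_F$ is a $12$-Lipschitz function of $z$, and its second moment is $m-1$. Thus (i) holds with probability $1-o(1)$.

For fixed unit vectors $d,d'$, the variable $d^TA(z)d'$ is a centered Gaussian of variance at most $144/m$, again by (2). Apply its tail bound at level $\omega$ to an orthonormal basis of each span. Condition (ii) then fails with probability at most $6N^2e^{-\omega^2m/288}=o(1)$. Together with (b), this gives $\gamma(\mathcal G)\ge c_0/2$ for large $m$.

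*Step 3: behavior of $K$.* Fix $x\in\mathcal G$ and put $H=I+A(z)/50$, so that $\|H\|\le3/2$. For $\xi\sim N(0,\Lambda)$ with $\Lambda\preceq2I$,
$$
Q(z,y+\tau\xi)-Q(z,y)=\frac{2\tau\,y^TH\xi}{\sqrt m}+\frac{\xi^TH\xi}{m}.
$$
This has mean $\mathrm{tr}(H\Lambda)/m$ and variance $O(m^{-1/2})$. Since $A(z)$ has trace zero, the mean is $1$ for $x'$. For $x''$ it is
$$
(1-\omega)^2\Big(1+\frac{\|A(z)\|_F^2}{1200\,m}\Big)\ge(1-\omega)^2\Big(1+\frac1{2400}\Big)\ge1+2\omega.
$$
Both perturbed points lie in $\mathcal B$ with probability $1-o(1)$. By (iii) and Chebyshev's inequality, uniformly on $\mathcal G$,
$$
P(x'\notin K\mid x)=o(1),\qquad P(x''\in K\mid x)=o(1). \tag{9}
$$

*Step 4: behavior of $\mathcal P$.* Put $\zeta=\omega^2/16$. We claim that for almost every $x\in\mathcal G\cap\mathcal P$,
$$
P(x'\notin\mathcal P\mid x)\le\zeta\quad\Longrightarrow\quad P(x''\in\mathcal P\mid x)\ge\omega/2. \tag{10}
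$$
Almost every such $x$ satisfies all nontrivial constraints strictly. Dividing each constraint by its slack, we can write
$$
\{\xi:(z,y+\tau\xi)\in\mathcal P\}=\{\nu\le1\},\qquad \nu(\xi)=\max_{0\le j\le N}\langle d_j,\xi\rangle,
$$
where $d_0=0$ and each other $d_j$ is a multiple of $a_j$.

Assume $P(\nu(g)>1)\le\zeta$. Since $\zeta<\bar\Phi(1)$, every $|d_j|\le1$. So $\nu$ is $1$-Lipschitz with median at most $1$, and (F1) gives $E(\nu(g)-1)_+^2\le1$. By Cauchy–Schwarz, $E\nu(g)\le1+\sqrt\zeta=1+\omega/4$.

By (ii), $|\Sigma(z)^{1/2}(d_i-d_j)|\le(1+\omega/4)|d_i-d_j|$ for all $0\le i,j\le N$. The Sudakov–Fernique inequality now gives $E\nu(\Sigma(z)^{1/2}g)\le(1+\omega/4)^2$. As $\nu$ is nonnegative and positively homogeneous, Markov's inequality yields
$$
P(x''\notin\mathcal P\mid x)\le(1-\omega)(1+\omega/4)^2\le1-\omega/2.
$$
This proves (10).

*Step 5: conclusion.* Define
$$\mathrm{err}(x)=1_{\mathcal E}(x)+P(x'\in\mathcal E\mid x)+P(x''\in\mathcal E\mid x).$$
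Suppose that $x\in\mathcal G$ and $\mathrm{err}(x)<\zeta/2$. Then $x\in K\setminus\mathcal E\subset\mathcal P$. For large $m$, (9) shows that both $P(x'\notin\mathcal P\mid x)$ and $P(x''\in\mathcal P\mid x)$ are at most $\zeta$. Since $\zeta<\omega/2$, (10) confines such $x$ to a null set. Integrating and using (8), we obtain
$$
c_0\zeta/4\le E[\mathrm{err}(x)]\le7\sqrt{\gamma(\mathcal E)}.
$$
Thus (c) holds with any $\eta<(c_0\zeta/28)^2$. ∎

**Proof of Theorem 2.** Let $a$ and $D$ be as in Section 5.2, and define $r$ by $\bar\Phi(r)=p/\kappa$. Then $r>2/3$, $0<a<r$, and
$$
\tfrac38p\le D\bar\Phi(a)\le\tfrac34p,\qquad \int_a^r\lambda=\frac\ell2\le\int_0^a\lambda.
$$
Since $\lambda$ is increasing, $r\le2a$, and so $a>1/3$. Since $\lambda\le1+r\le2(1+a)$ on $[a,r]$,
$$
(r-a)(1+a)\ge\ell/4. \tag{11}
$$
In (4), choose
$$
\sigma=\frac{11\varepsilon}{\eta},\qquad\alpha=\frac{\sigma}{1+a},\qquad m=\Big\lfloor\Big(\frac{\ell}{120\sigma}\Big)^2\Big\rfloor.
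$$
By Proposition 1(a), (b) and concentration, $F$ has sub-Gaussian tails about zero, uniformly in large $m$. We can therefore fix $\varepsilon_0$ so small that Proposition 1 applies, $\sigma\le1/4$, and $Ee^{\sigma|F|}\le4/3$.

*The half-spaces are large.* By (3), $U$ is a union of open half-spaces, one for each coordinate $u_i$ and each tangent plane. Each has a normal of length at least $1$ and an offset at most $a+30\alpha\sqrt m$. By (11), this offset is at most $r$. Hence each half-space has measure at least $p/\kappa$.

*The union has measure of order $p$.* Concavity of $\log\bar\Phi$ and (F5) give $\bar\Phi(a-\alpha F)\le\bar\Phi(a)e^{\sigma|F|}$. A union bound yields $\gamma(U)\le D\bar\Phi(a)Ee^{\sigma|F|}\le p$. In the other direction,
$$\gamma(U)\ge P(F\ge0)\,P(\max_iu_i>a)\ge c_0(1-e^{-3p/8})\ge cp.$$

*Approximation requires many half-spaces.* Let $\mathcal W$ be the event that one coordinate of $u$ lies in $[a-\alpha,a]$ and all the others are below $a-\alpha$. We have $\alpha\le a$ and $D\bar\Phi(a-\alpha)\le\frac38e^\sigma\le\frac12$. Therefore
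$$
P(\mathcal W)\ge\tfrac12D\alpha\phi(a)\ge\tfrac14\sigma D\bar\Phi(a)\ge\sigma p/11.
$$
For $u\in\mathcal W$, the $x$-section of $U^c$ is $\{F\le v\}$, where $v=(a-\max_iu_i)/\alpha\in[0,1]$.

Let $V$ be a union of $N$ half-spaces, which we may take to be open, with $\gamma(U\triangle V)\le\varepsilon p$. By Fubini's theorem, at some $u\in\mathcal W$ the sections of $U^c$ and $V^c$ differ in measure at most $11\varepsilon/\sigma=\eta$. The section of $V^c$ is defined by $N$ linear inequalities. Proposition 1(c) gives
$$N>\exp(10^{-11}m)\ge\exp(c\ell^2/\varepsilon^2).\qquad∎$$

### 6.3 The corollaries

**Proof of Corollary 1.** For the upper bound, apply Theorem 1 to $K^c$ with $\kappa=1/\bar\Phi(r)$. By (F5), $\log\kappa\le3r^2$.

For the lower bound, apply Theorem 2 with $p=1/2$, accuracy $2\varepsilon$ and $\kappa=1/(2\bar\Phi(r))$. Then $\kappa\ge2$ and $\log\kappa\ge r^2/2$. Every half-space of $U$ has measure between $\bar\Phi(r)$ and $1/2$, so $U^c$ has geometric width at most $r$. ∎

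**Proof of Corollary 2.** We obtain error $9\varepsilon\gamma(U)$ for $\varepsilon<1/9$, and then rescale. Let $N$ be the bound in Theorem 1 and let $p=\gamma(U)$. Unions of at most $N$ half-spaces have VC dimension $O(nN\log(N+1))$ [1]. With the stated sample size, with probability at least $0.99$, their empirical frequencies are all within $\varepsilon$ of their probabilities under $\gamma(\cdot\mid U)$. We work on this event.

Among the unions that contain at least a $1-2\varepsilon$ fraction of the sample, choose $\hat V$ with Gaussian measure within a factor $1+\varepsilon$ of the infimum. The set from Theorem 1 is feasible and has measure at most $(1+\varepsilon)p$. Hence $\gamma(\hat V)\le(1+3\varepsilon)p$, while $\gamma(\hat V\cap U)\ge(1-3\varepsilon)p$. Therefore
$$\gamma(U\triangle\hat V)=p+\gamma(\hat V)-2\gamma(\hat V\cap U)\le9\varepsilon p.$$
The optimality of the number of half-spaces follows from Theorem 2. ∎
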